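\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Top}{\mathrm{top}}
\newtheorem{innermech}{Mechanism}
\newenvironment{mechanism}[1]
  {\renewcommand\theinnermech{#1}\innermech}
  {\endinnermech}

\begin{document}

\title{Optimal ordinal mechanisms for one-sided matchings:\\ Where random priority falls short}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how much social welfare an ordinal mechanism can guarantee when $n\ge3$ agents with unit-range valuations are matched to $n$ items. The optimal approximation ratio is exactly $\rho_n=\min_{k}\big(\frac1k+\frac{k-1}{2n}\big)\sim\sqrt{2/n}$. Filos-Ratsikas, Frederiksen and Zhang asked whether random priority attains the ordinal optimum for every $n$. We show that it fails to do so for every sufficiently large $n$, and we find the gap: its ratio is $\rho_n-(1+o(1))/\sqrt{2n^3}$. Truthfulness does not force this loss. We give a simple truthful-in-expectation ordinal mechanism whose ratio is exactly $\rho_n$ for all $n\ge36$. For unit-sum valuations, in contrast, truthfulness costs ordinal mechanisms a constant factor. The best truthful ordinal ratio is $(\sqrt2+o(1))/\sqrt n$, while the best ordinal ratio lies between $1.47/\sqrt n$ and $1.88/\sqrt n$ for large $n$.
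\end{abstract}

\section{Introduction}

We consider the problem of matching $n$ agents to $n$ items, without payments, so as to make the \emph{social welfare} large. The welfare is the total value that the agents have for their items. Valuations are normalized in one of two standard ways. They are \emph{unit-range} if each agent's best item is worth $1$ and its worst item $0$, and \emph{unit-sum} if each agent's values add up to $1$. The \emph{approximation ratio} of a randomized mechanism is the fraction of the optimal welfare that it guarantees in expectation. A mechanism is \emph{ordinal} if it uses only the agents' rankings of the items. We call it \emph{truthful} if no agent can gain in expectation from a false report.

The best known truthful ordinal mechanism is \emph{random priority}, in which the agents choose items one after another in a uniformly random order. Filos-Ratsikas, Frederiksen and Zhang \cite{FFZ} proved that its ratio is $\Theta(n^{-1/2})$ under both normalizations, and that no ordinal or truthful mechanism improves on this by more than a constant factor. For three agents with unit-range valuations they found that it is exactly optimal among ordinal mechanisms. Their paper ends by asking whether this is so for every $n$.

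Our main result answers the question and supplies a truthful mechanism that is exactly optimal. Let
\[
\rho_n=\min_{k\in\{1,2,\ldots\}}\left(\frac1k+\frac{k-1}{2n}\right)=(1+o(1))\sqrt{\frac2n}.
\]

\begin{theorem}\label{thm:range}
For unit-range valuations and $n\ge 3$, the following hold.
\begin{enumerate}
\item[(a)] The best approximation ratio of an ordinal mechanism is exactly $\rho_n$. The probabilistic serial mechanism attains it.
\item[(b)] For $n\ge36$, a truthful, polynomial-time ordinal mechanism also attains $\rho_n$.
\item[(c)] The ratio of random priority is $\rho_n-(1+o(1))/\sqrt{2n^3}$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\noindent So random priority has the optimal leading constant and misses the optimum by a relative error of only about $1/(2n)$. Nevertheless, for all large $n$ it is neither the best ordinal mechanism nor the best truthful ordinal one. The same goes for every lottery over deterministic ordinal mechanisms that are truthful, Pareto optimal and non-bossy (Section~\ref{sec:ext}).

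Under the other normalization, truthfulness has a price, and that price appears in the leading constant.

\begin{theorem}\label{thm:sum}
For unit-sum valuations, both the ratio of random priority and the best ratio of a truthful ordinal mechanism are $(\sqrt2+o(1))/\sqrt n$. For all sufficiently large $n$, the best ratio of an ordinal mechanism lies between $1.47/\sqrt n$ and $1.88/\sqrt n$.
\end{theorem}

\subsection{Discussion and related work}

The cardinal model goes back to Hylland and Zeckhauser \cite{HZ}. The probabilistic serial mechanism, which is not truthful, is due in this setting to Bogomolnaia and Moulin \cite{BM}. For unit-range valuations, the proofs in \cite{FFZ} place random priority and the ordinal optimum between $1/(20\sqrt n)$ and $20/\sqrt n$. Adamczyk, Sankowski and Zhang \cite{ASZ} independently proved a guarantee of $1/\sqrt{en}$ for random priority, the best explicit bound that we know of. Asymptotically their argument gives $1/\sqrt{2n}$, which is half the true value. Christodoulou et al.\ \cite{CFFGZZ} extended the order $n^{-1/2}$ to equilibria. Later work changes the information available to the mechanism \cite{ABFV}, the benchmark \cite{ACGH}, or the worst-case model \cite{CGH}.

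Part (a) of Theorem~\ref{thm:range} is the easy part, and it sharpens known arguments. Its upper bound tunes the profile with identical rankings from \cite{FFZ}. Its lower bound uses the estimate on finishing times from \cite{BCK,CFFGZZ}. The main contributions are the mechanism in (b) and the construction in (c).

The closest work in technique is that of Bhalgat, Chakrabarty and Khanna \cite{BCK}. They count the agents who do at least as well as in a benchmark matching, and we borrow their device of inserting one agent into a random order of the others. They also point out that an agent's arrival time and the availability of its benchmark item are dependent, so that a bound derived by assuming independence can fail. Our construction makes this dependence asymptotically as harmful as possible for almost all the relevant agents at once, while keeping every other part of the welfare bound tight.

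In our truthful mechanism, agents take half an item each and one agent absorbs what is left. It is known that replicating the items brings random priority close to probabilistic serial \cite{CK}. Giving a surplus to an agent whose report is ignored is a familiar way to balance budgets in mechanisms with money \cite{Fal}. We combine these two ideas, and show that two pieces per item already close the gap exactly. The unit-sum upper bounds refine the misreporting and grouping arguments of \cite{FFZ}.

\section{Preliminaries}

There are $n\ge3$ agents and $n$ items. Agent $i$ has a nonnegative, injective valuation $u_i$, and $\Top_i(r)$ denotes the set of its $r$ best items. We describe the outcome of a mechanism by the doubly stochastic matrix $x$ of assignment probabilities, and write $x_i(S)=\sum_{j\in S}x_{ij}$. By the Birkhoff--von Neumann theorem, every doubly stochastic matrix is realized by a lottery over matchings, which can be found in polynomial time. The expected welfare is $W=\sum_{i,j}x_{ij}u_i(j)$, the optimal welfare is $w^*$, and $ar(J)$ is the infimum of $W/w^*$ for mechanism $J$ over all profiles. As in \cite{FFZ}, mechanisms that are not truthful are evaluated on the true preferences. We write $z^+=\max(z,0)$.

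When bounding an ordinal mechanism, we may specify strict rankings together with normalized valuations that are only weakly decreasing along them. Such valuations are limits of injective ones with the same rankings. Hence both the welfare guarantee and the truthfulness inequalities extend to them.

Given a matching $\mu$, which is an optimal one unless we say otherwise, put
\[
v_i=u_i(\mu_i),\qquad U_i=\{j: i\text{ ranks }j\text{ at least as high as }\mu_i\},\qquad q_i=x_i(U_i).
\]

We use two picking processes. In a \emph{whole run} each item is a single piece, and in a \emph{half run} each item is cut into two equal pieces. In both, a sequence of distinct agents move in turn, and each takes one piece of its favorite item among those with a piece left. An item is \emph{finished} when its last piece is taken. Random priority ($RP$) is the whole run of a uniformly random order. The following fact is standard.

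\begin{lemma}\label{lem:insert}
In a whole run or a half run, inserting one new agent anywhere in the sequence adds exactly one piece to the multiset of pieces taken.
\end{lemma}

\begin{proof}
Just after the new agent moves, the new run is ahead by one piece, say of item $j$. The next agent makes the same choice in both runs, unless it takes the last piece of $j$ in the old run. In that case the old run catches up on $j$, and the new run gets ahead by the piece that the agent takes there. The lemma follows by induction. \qed
\end{proof}

For a fixed agent $i$, let $\tau$ be a uniformly random order of the other agents. Obtain $\sigma$ by inserting $i$ at a uniformly random one of the $n$ positions. Whichever agent $i$ is, $\sigma$ is a uniformly random order of all agents. We define:
\begin{itemize}
\item $T_\tau(j)$ is the step at which item $j$ is finished in the run of $\tau$, or $n$ if it is never finished.
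\item $R_\sigma(j)=r$ if $j$ is the $r$th item to be finished in the run of $\sigma$, and $R_\sigma(j)=\infty$ if it is never finished.
\end{itemize}
In a whole run, agent $i$ in position $t$ receives an item of $\Top_i(r)$ exactly when some $j\in\Top_i(r)$ has $T_\tau(j)\ge t$. So under random priority
\begin{equation}\label{eq:rp}
n\,x_i(\Top_i(r))=\EE\max_{j\in \Top_i(r)}T_\tau(j).
\end{equation}
The next lemma is a version of the insertion argument of \cite{BCK}.

\begin{lemma}\label{lem:rpbasic}
Under random priority, $x_i(\Top_i(r))\ge r/n$ for all $i$ and $r$. Moreover, every set $G$ of $g$ agents satisfies
\[
\sum_{i\in G}q_i\ge\frac{g(g+1)}{2(n+1)}.
\]
\end{lemma}

\begin{proof}
The first claim follows from (\ref{eq:rp}), because the $T_\tau(j)$ are distinct positive integers. For the second, let $T=T_\tau(\mu_i)$ and $R=R_\sigma(\mu_i)$. If $T=n$, then $R\le T$. Otherwise $R=T$ when $i$ is inserted after the $T$th agent of $\tau$, and $R\le T+1$ for the other $T$ positions, by Lemma~\ref{lem:insert}. Thus $\EE R\le(1+1/n)\,\EE T\le(n+1)q_i$. Now sum over $G$, noting that the $R_\sigma(\mu_i)$ are distinct positive integers for each $\sigma$. \qed
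\end{proof}

\section{Unit-range valuation functions}

This section proves Theorem~\ref{thm:range}. Let
\[
\Lambda_n=1+n\rho_n=\min_{k\ge1}\left(\frac nk+\frac{k+1}2\right),\qquad \varphi(z)=(\Lambda_n-z)^+,\qquad\varphi(\infty)=0.
\]
The minimum is attained at the least integer $k_n$ with $k_n(k_n+1)\ge2n$. So $k_n=\sqrt{2n}+O(1)$, and $k_n\le n-1$ because $n\ge3$. The function $\varphi$ is convex and nonincreasing, and
\begin{equation}\label{eq:phi}
\sum_{r\ge1}\varphi(r)=\max_{k\ge1}\left(k\Lambda_n-\frac{k(k+1)}2\right)=n.
\end{equation}
All three guarantees in the theorem come from the following criterion.

\begin{lemma}\label{lem:crit}
Suppose that $x_i(\Top_i(1))\ge1/n$ for all $i$, and that $\sum_i(\Lambda-nq_i)^+\le n$ for a number $\Lambda$. Then $W\ge\frac{\Lambda-1}{n}\,w^*$.
\end{lemma}

\begin{proof}
The expected utility of agent $i$ is at least $v_iq_i+(1-v_i)\,x_i(\Top_i(1))\ge v_iq_i+(1-v_i)/n$. Since $w^*=\sum_iv_i$ and $0\le v_i\le1$, we get
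$nW-(\Lambda-1)w^*\ge n-\sum_iv_i(\Lambda-nq_i)\ge0$. \qed
\end{proof}

In the probabilistic serial mechanism ($PS$), every agent eats its favorite remaining item at unit speed during the time interval $[0,1]$, and $x_{ij}$ is the amount of $j$ eaten by $i$.

\begin{lemma}\label{lem:ord}
For unit-range valuations, every ordinal mechanism $J$ has $ar(J)\le\rho_n$, and $ar(PS)=\rho_n$.
\end{lemma}

\begin{proof}
Give all agents the same ranking. This fixes the matrix $x$ of $J$. Let $k=k_n$, and consider $n$ valuations with values in $\{0,1\}$. For $r=1,\ldots,k$, one of them has value $1$ on exactly the first $r$ items. The other $n-k$ have value $1$ on the first item only. They are unit-range because $k<n$. Distribute them among the agents uniformly at random. Then $w^*\ge k$ always, and since the columns of $x$ sum to one,
\[
\EE W=\frac1n\left(\frac{k(k+1)}2+n-k\right)=k\rho_n .
\]
Hence $ar(J)\le\rho_n$.

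In $PS$, the $r$th item to run out lasts until time at least $r/n$, with ties ordered arbitrarily. Until $\mu_i$ runs out, agent $i$ eats from $U_i$. So $\sum_i\varphi(nq_i)\le n$ by (\ref{eq:phi}). Each agent also eats its favorite item until time at least $1/n$. Lemma~\ref{lem:crit} now gives $ar(PS)\ge\rho_n$. \qed
\end{proof}

Next, we attain the same ratio truthfully.

\begin{mechanism}{(Half priority, HP)}
Seat the agents around a circle uniformly at random. For each agent $a$, form an allocation $y^a$ as follows: the other $n-1$ agents perform a half run in clockwise order, starting from the successor of $a$, and then $a$ receives all the remaining pieces. Output a random matching with assignment probabilities $y=\frac1n\sum_ay^a$.
\end{mechanism}

\begin{lemma}\label{lem:hptruth}
Half priority is a well-defined, polynomial-time, truthful ordinal mechanism.
\end{lemma}

\begin{proof}
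Fix the seating. Each $y^a$ allocates every item completely, so the columns of $y$ sum to one. Agent $i$ receives half a unit in each $y^a$ with $a\ne i$, and $(n+1)/2$ units in $y^i$. So the rows of $y$ sum to one as well. The matrix is computed from the rankings by $n$ runs.

The allocation $y^i$ does not depend on the report of $i$. In every other $y^a$, agent $i$ receives a single piece, chosen according to its report from a set that does not depend on its report. The true ranking therefore maximizes its utility in each $y^a$, and hence in $y$. \qed
\end{proof}

In Lemma~\ref{lem:rpbasic} we lost a factor $n/(n+1)$ because inserting agent $i$ can cause one more item to be finished before $\mu_i$. In a half run this can happen only if some item was already half taken. The step spent on that half delayed $\mu_i$, and the delay pays for the loss.

\begin{lemma}\label{lem:hp}
For unit-range valuations and $n\ge36$, $ar(HP)=\rho_n$.
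\end{lemma}

\begin{proof}
Taking $k=8$ shows that $\Lambda_n\le n/8+9/2\le n/4$. In this proof, $T_\tau$ and $R_\sigma$ refer to half runs.

Fix an agent $i$. For each $t\in\{1,\ldots,n-1\}$, exactly one run of the mechanism has $i$ in position $t$, and its predecessors there are distributed as the first $t-1$ agents of $\tau$. If they leave item $j$ unfinished, then $i$ takes half of an item at least as good as $j$. Therefore
\begin{equation}\label{eq:hp}
n\,x_i(\Top_i(r))\ge\tfrac12\,\EE\min(T_\tau(j),n-1)\qquad\text{for all }j\in\Top_i(r).
\end{equation}
Since $T_\tau(j)\ge2$, this gives $x_i(\Top_i(1))\ge1/n$.

Let $T=T_\tau(\mu_i)$ and $R=R_\sigma(\mu_i)$. We claim that for every $\tau$,
\begin{equation}\label{eq:key}
\varphi\big(\tfrac12\min(T,n-1)\big)\le\EE[\varphi(R)\mid\tau].
\end{equation}
If $T\ge n/2$, the left side is zero. So assume $T<n/2$. After $T$ steps of $\tau$, suppose that $r$ items are finished and $h$ items are half taken, so that $T=2r+h$. If $i$ is inserted after the $T$th agent, then $R=r$. If it is inserted earlier, apply Lemma~\ref{lem:insert} to the first $T$ agents of $\tau$. Once they have moved in $\sigma$, item $\mu_i$ is finished, and just one additional piece has been taken.

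If $h=0$, the additional piece cannot finish an item. Then $R\le r=T/2$ for every position, and (\ref{eq:key}) holds. If $h\ge1$, then $R\le r+1$ always, and $R=r$ with probability at least $1-T/n\ge1/2$. By monotonicity and convexity,
\[
\EE[\varphi(R)\mid\tau]\ge\frac{\varphi(r)+\varphi(r+1)}2\ge\varphi\big(r+\tfrac12\big)\ge\varphi(T/2).
\]
This proves the claim.

By (\ref{eq:hp}), Jensen's inequality and (\ref{eq:key}), we have $\varphi(nq_i)\le\EE\,\varphi(R_\sigma(\mu_i))$. The distribution of $\sigma$ does not depend on $i$, and for each $\sigma$ the finite values $R_\sigma(\mu_i)$ are distinct. Hence $\sum_i\varphi(nq_i)\le n$ by (\ref{eq:phi}). Lemmas~\ref{lem:crit} and~\ref{lem:ord} complete the proof. \qed
\end{proof}

The last two lemmas of this section determine the ratio of random priority.

\begin{lemma}\label{lem:rplower}
For unit-range valuations, $ar(RP)\ge\rho_n-(1+o(1))/\sqrt{2n^3}$.
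\end{lemma}

\begin{proof}
Let $\Lambda=\min_{k\ge1}\big(\frac nk+\frac{n(k+1)}{2(n+1)}\big)$. Applying Lemma~\ref{lem:rpbasic} to the $g$ agents with $nq_i<\Lambda$ gives
\[
\sum_i(\Lambda-nq_i)^+\le g\Lambda-\frac{n\,g(g+1)}{2(n+1)}\le n.
\]
So $ar(RP)\ge(\Lambda-1)/n$ by Lemma~\ref{lem:crit}. The minimum defining $\Lambda$ is attained at some $k=\sqrt{2n}+O(1)$. For this $k$ we have $\Lambda\ge\Lambda_n-\frac{k+1}{2(n+1)}=\Lambda_n-(1+o(1))/\sqrt{2n}$. \qed
\end{proof}

To match this bound, we need the early arrival of an agent to push its own item one place later in the order of picks. We use two chains of items that are consumed at nearly equal speeds. The owner of an item in one chain picks from the \emph{other} chain if it arrives early. It does so only up to a point that the other chain almost surely passes before the owner's item is taken, so these extra acceptable items are of almost no use to it.

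\begin{lemma}\label{lem:rpupper}
For unit-range valuations, $ar(RP)\le\rho_n-(1-o(1))/\sqrt{2n^3}$.
\end{lemma}

\begin{proof}
Let $n$ be large. Write $k=k_n=c+2m$ with $c\in\{1,2\}$, and put $d=\lceil n^{0.3}\rceil$ and $L=\lceil n^{0.1}\rceil$.

\medskip\noindent\emph{The profile.}
There are $c$ \emph{common} items and two chains $a_1,\ldots,a_m$ and $b_1,\ldots,b_m$. Every agent ranks the common items first, in the same order, then the chain items, and then the remaining $n-k$ items. The chain items are ordered in one of the following ways:
\begin{align*}
A(p)&:\quad b_1,\ldots,b_p,\ a_1,\ldots,a_m,\ b_{p+1},\ldots,b_m,\\
B(p)&:\quad a_1,\ldots,a_p,\ b_1,\ldots,b_m,\ a_{p+1},\ldots,a_m.
\end{align*}
Each chain item has its own \emph{owner}. The owner of $a_j$ uses $A((j-d)^+)$, and the owner of $b_j$ uses $B((j-d)^+)$. The other $n-2m$ agents are \emph{plain}. They are split as evenly as possible between $A(0)$ and $B(0)$, so there are at least $(n-k)/2$ of each kind. We make $c$ of the plain agents the owners of the common items.

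Let $\mu$ be any matching that gives the $k$ owners their items. An owner $i$ has value $1$ on $U_i$ and $0$ elsewhere. Every other agent has value $1$ on the first common item only. Then
\begin{equation}\label{eq:W}
w^*\ge k,\qquad nW=n-k+\sum_{i\text{ owner}}nq_i.
\end{equation}
In every whole run, the first $c$ steps take the common items. The next $2m$ steps take the chain items, each chain in increasing order. Consequently
\begin{equation}\label{eq:sumR}
\sum_{i\text{ owner}}R_\sigma(\mu_i)=\frac{k(k+1)}2\qquad\text{for every }\sigma.
\end{equation}
The owner of a common item has $nq_i=R_\sigma(\mu_i)$, by (\ref{eq:rp}). We now compare these two quantities for the owner $i$ of $a_j$; the owner of $b_j$ is treated symmetrically. Write $T=T_\tau(a_j)$ and $R=R_\sigma(a_j)$. All estimates below are uniform in $j$.

\medskip\noindent\emph{Three likely events.}
For $0\le t\le2m$, let $\alpha_t$ and $\beta_t$ count the $a$-items and $b$-items taken in the first $c+t$ steps of $\tau$, so that $\alpha_t+\beta_t=t$. Put $T'=T_\tau(a_{j-1})$, or $T'=c$ if $j=1$. Consider the events
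\begin{align*}
E_1&:\quad |\alpha_t-t/2|=|\beta_t-t/2|\le d/4\ \text{ for all }t\le 2m,\\
E_2&:\quad T-T'\le L,\\
E_3&:\quad \text{there is no $l\ge1$ for which the owner of $a_{l+d}$ takes $b_l$ in $\tau$}.
\end{align*}
A plain agent of kind $A(0)$ takes an $a$-item whenever the common items are gone and an $a$-item is left. So $\alpha_t\ge\min(m,Z_t)$, where $Z_t$ counts such agents in steps $c+1,\ldots,c+t$. The variable $Z_t$ is hypergeometric, with mean at least $t(n-k)/(2n)=t/2-O(1)$. The same applies to $\beta_t$. Since $m\ge t/2$, Hoeffding's inequality for sampling without replacement \cite{Hoe} and a union bound give
\[
\Pr[\neg E_1]\le 2k\exp\big(-2(d/4-O(1))^2/k\big)=e^{-\Omega(n^{0.1})}.
\]
While $a_j$ is the next item of its chain, each step brings a plain agent of kind $A(0)$ with conditional probability at least $1/3$. Hence $\Pr[\neg E_2]\le(2/3)^L=e^{-\Omega(n^{0.1})}$. Finally, before each of the first $k$ steps, the history determines the next $b$-item. So at most one agent could violate $E_3$ in that step, and $\Pr[\neg E_3]\le k/(n-k)=O(n^{-1/2})$.

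On $E_1$, at least $j-d/2$ of the $b$-items are gone at step $T$, so $a_j$ is the last item of $U_i$ to be taken. In any case $U_i$ is gone by step $k$. Let $D=n\,\EE[R-T\mid\tau]$ be the sum of $R-T$ over the $n$ insertion positions. Then (\ref{eq:rp}) gives
\begin{equation}\label{eq:qD}
nq_i\le\EE T+k\Pr[\neg E_1]=\EE R-\frac{\EE D}n+e^{-\Omega(n^{0.1})}.
\end{equation}

\medskip\noindent\emph{The effect of inserting the owner.}
Positions after the $T$th agent contribute zero to $D$. Each of the other $T\le k$ positions contributes at least $-k$. On $E_2$ each contributes at least $-L$, because $R\ge T'$. This last inequality is clear for $j=1$. For $j\ge2$, the first $T'-1$ agents of $\tau$ take $j-2$ of the $a$-items, so by Lemma~\ref{lem:insert} the first $T'-1$ agents of $\sigma$ take at most $j-1$. Thus
\begin{equation}\label{eq:crude}
D\ge-k^2\ \text{ always},\qquad D\ge-kL\ \text{ on }E_2.
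\end{equation}

Now suppose that $j\le m-d$ and that $E_1$, $E_2$ and $E_3$ all hold. Insert $i$ directly after step $c+s$, where $0\le s\le2j-3d$. By $E_1$, both $\alpha_s$ and $\beta_s$ are less than $j-d$. So $c+s<T$, and agent $i$ takes the next $b$-item.

We claim that $\sigma$ stays ahead of $\tau$ by exactly one $b$-item until $a_j$ has been taken. Suppose this is so when some later agent moves, at step $T$ of $\tau$ or earlier. If that agent takes an $a$-item in $\tau$, it takes the same item in $\sigma$, where the item is still available and the choice is smaller. If it takes $b_l$ in $\tau$, then $l\le j+d/2<m$ by $E_1$. Every order other than $A(l)$ has $b_{l+1}$ directly after $b_l$, and by $E_3$ the agent does not use $A(l)$. So it takes $b_{l+1}$ in $\sigma$. This proves the claim, and shows that $R=T+1$.

There are at least $2j-3d$ positions of this kind. By $E_1$ we have $T\le c+2j+d/2$, so at most $4d$ other positions precede the $T$th agent. Therefore $D\ge2j-3d-4dL$. Together with (\ref{eq:crude}) and the probabilities of the three events, this yields
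\[
\EE D\ge 2j-O(n^{0.4})\quad\text{if }j\le m-d,\qquad\qquad \EE D\ge-O(n^{0.6})\quad\text{if }j>m-d.
\]

\medskip\noindent\emph{Summing up.}
Over the owners of both chains, the values $\EE D$ add up to at least $2(m-d)^2-O(n^{0.9})=n-O(n^{0.9})$. By (\ref{eq:sumR}) and (\ref{eq:qD}),
\[
\sum_{i\text{ owner}}nq_i\le\frac{k(k+1)}2-1+o(1).
\]
Now (\ref{eq:W}) gives $W\le k\rho_n-(1-o(1))/n$. Hence $W/w^*\le\rho_n-(1-o(1))/(nk)$, and $nk=(1+o(1))\sqrt{2n^3}$. \qed
\end{proof}

\section{Unit-sum valuation functions}

This section proves Theorem~\ref{thm:sum}. We again begin with a criterion for a welfare guarantee.

\begin{lemma}\label{lem:critsum}
Suppose that $x_i(\Top_i(r))\ge\theta_ir/n$ for all $i$ and $r$, where $\theta_i\in[0,1]$. Let $K$ be the number of agents with $q_i<n^{-1/4}$. Then for unit-sum valuations and $0<\lambda\le n^{-1/4}$,
\[
W-\lambda w^*\ge\frac1n\sum_i\theta_i-\sum_iv_i(\lambda-q_i)^+-\lambda n^{1/4}-\frac Kn.
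\]
\end{lemma}

\begin{proof}
A unit-sum valuation $u_i$ is a convex combination of the uniform valuations on the sets $\Top_i(r)$. So the expected utility of $i$ is at least $\theta_i/n$. It is also at least $v_iq_i$. If $q_i\ge n^{-1/4}$, average these two bounds with weights $1-\epsilon$ and $\epsilon=\lambda n^{1/4}$. This shows that the utility is at least $\lambda v_i+(\theta_i-\epsilon)/n$. For each of the other $K$ agents, it is at least $v_iq_i\ge\lambda v_i-v_i(\lambda-q_i)^++(\theta_i-1)/n$. Summing over the agents proves the lemma. \qed
\end{proof}

\begin{lemma}\label{lem:truthsum}
For unit-sum valuations, $ar(RP)\ge(\sqrt2-o(1))/\sqrt n$, and every truthful ordinal mechanism $J$ has $ar(J)\le(\sqrt2+o(1))/\sqrt n$.
\end{lemma}

\begin{proof}
Fix $0<\gamma<\sqrt2$ and let $\lambda=\gamma/\sqrt n$. For random priority, Lemma~\ref{lem:rpbasic} allows $\theta_i=1$. It also gives $K=O(n^{3/4})$ and
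\[
\sum_i(\lambda-q_i)^+\le\max_{g\ge0}\left(g\lambda-\frac{g^2}{2(n+1)}\right)\le\frac{(n+1)\lambda^2}2=\frac{\gamma^2}2+o(1).
\]
Since $\gamma^2/2<1$, Lemma~\ref{lem:critsum} shows that $ar(RP)\ge\lambda$ for large $n$.

For the upper bound, relabel the agents uniformly at random before applying $J$, as in \cite[Lemma~1]{FFZ}. This keeps $J$ truthful and ordinal and does not lower its ratio. Agents with equal rankings now receive equal lotteries. Let $k=\lceil\sqrt{2n}\rceil$. Each agent $i\le k$ ranks item $i$ first and has value $1$ for it. The other agents have the ranking $1,2,\ldots,n$ and value $1/n$ for every item.

Suppose that one agent $i\le k$ instead had the ranking $1,2,\ldots,n$, with value $1/i$ for each of the items $1,\ldots,i$. At least $n-k+1$ agents would share this ranking, so $i$ would receive one of these items with probability at most $i/(n-k+1)$. It could not gain by reporting its original ranking. Hence $x_{ii}\le i/(n-k+1)$ in the original profile. There $W\le1+\frac{k(k+1)}{2(n-k+1)}=2+o(1)$, while $w^*\ge k$. \qed
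\end{proof}

An ordinal mechanism can do better by favoring first choices, since every other item is worth at most $1/2$. Let $\lambda=1.47/\sqrt n$, and define the continuous increasing function
\[
f(t)=\begin{cases}3t/2,&0\le t\le\lambda/2,\\(\lambda+t)/2,&\lambda/2\le t\le\lambda,\\t,&\lambda\le t\le1.\end{cases}
\]
Note that $t\le f(t)\le3t/2$ for all $t$, and $f(t)\le(\lambda+t)/2$ for $t\le\lambda$. Call the $n_j$ agents who rank item $j$ first its \emph{fans}.

\begin{mechanism}{(Reserved eating, RE)}
All agents eat at unit speed during $[0,1]$, and all items are initially open. Item $j$ closes at the first time $t_j$ at which the amount eaten by its non-fans, plus $n_jf(t_j)$, equals one. A fan of $j$ eats $j$ from time $0$ until time $f(t_j)$, and from then on eats its favorite open item. The amounts eaten are the assignment probabilities.
\end{mechanism}

No item is overused, and a closed item $j$ is completely eaten at time $f(t_j)\le1$. If all items were closed at some time $t<1$, then $n$ units would be eaten by time $f(t)<1$, which is impossible. So every agent eats throughout $[0,1]$, all items close by time $1$, and the outcome is doubly stochastic.

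\begin{lemma}\label{lem:re}
For unit-sum valuations and sufficiently large $n$, $ar(RE)\ge1.47/\sqrt n$.
\end{lemma}

\begin{proof}
Let $s_i$ be the time at which agent $i$ stops eating its first choice. By the definition of the mechanism,
\begin{equation}\label{eq:eat}
x_i(\Top_i(r))\ge\max(s_i,t_j)\qquad\text{for all }j\in\Top_i(r).
\end{equation}

We first find the numbers $\theta_i$. Let $C(t)$ be the number of items with $t_j\le t$, and $H(t)$ the number of agents with $s_i>t$. An agent with $s_i\le t$ eats a total of at most $t$ from these $C(t)$ items. An agent with $s_i>t$ eats from them only if its first choice is among them, and then it eats $s_i\le f(t)\le3t/2$. Therefore
\[
C(t)\le t\,\big(n+H(t)/2\big).
\]
Together with (\ref{eq:eat}), this gives $K\le C(n^{-1/4})=O(n^{3/4})$. At $t=x_i(\Top_i(r))$ it gives $r\le C(t)\le t\,(n+H(s_i)/2)$. So we may take $\theta_i=(1+H(s_i)/(2n))^{-1}$. The agent with the $l$th largest $s_i$ has $H(s_i)\le l-1$, and hence
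\begin{equation}\label{eq:theta}
\frac1n\sum_i\theta_i\ge\int_0^1\frac{dz}{1+z/2}=2\ln\frac32>0.8109.
\end{equation}

Next, let $p(t)=(\lambda-f(t))^+$. This function is nonincreasing and at least $(\lambda-t)^+/2$. Consider an agent $i$ and let $j=\mu_i$. If $i$ is a fan of $j$, then $q_i\ge f(t_j)$. Otherwise $v_i\le1/2$ and $q_i\ge t_j$. In both cases $v_i(\lambda-q_i)^+\le p(t_j)$.

To bound $\sum_jp(t_j)$, charge the agents $p(t_j)$ per unit of item $j$ that they eat. At a time $t>s_i$, agent $i$ eats an open item, whose price is at most $p(t)$. So the agent pays nothing if $s_i\ge\lambda$, and otherwise at most $P(s_i)$, where
\[
P(z)=z(\lambda-z)+\int_z^\lambda p(t)\,dt .
\]
On $[0,\lambda]$ we have $P'(z)=f(z)-2z\le0$, so $P(s_i)\le P(0)=3\lambda^2/8$. It follows that
\begin{equation}\label{eq:pay}
\sum_iv_i(\lambda-q_i)^+\le\sum_jp(t_j)\le\frac{3n\lambda^2}8<0.8104.
\end{equation}
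By (\ref{eq:theta}), (\ref{eq:pay}) and Lemma~\ref{lem:critsum}, we have $W\ge\lambda w^*$ on all profiles once $n$ is large. \qed
\end{proof}

The last lemma limits any further improvement.

\begin{lemma}\label{lem:ordsum}
For unit-sum valuations, every ordinal mechanism $J$ has $ar(J)\le(\sqrt{7/2}+o(1))/\sqrt n$. This is less than $1.88/\sqrt n$ for large $n$.
\end{lemma}

\begin{proof}
Let $h=\lceil\sqrt{n/14}\rceil$, and take disjoint sets $X$ and $Y$ of $3h$ and $2h$ items. Spread the agents' first choices as evenly as possible over $X$, and their second choices as evenly as possible over $Y$. Complete the rankings arbitrarily. This fixes $x$, and
\[
\sum_ix_i(\Top_i(1))\le3h,\qquad\sum_ix_i(\Top_i(2))\le5h.
\]
For each item of $X\cup Y$, independently select a uniformly random agent among those who rank it first or second. An agent selected for an item of $X$ has value $1$ for that item. An agent selected only for an item of $Y$ has value $1/2$ for each of its top two items. All other agents have value $1/n$ for every item.

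Each agent is selected for $X$ with probability $(1+o(1))3h/n$, and for $Y$ with probability $(1+o(1))2h/n$. Thus
\[
\EE W\le1+(1+o(1))\left(\frac{3h}n\cdot3h+\frac{2h}n\cdot\frac{5h}2\right)=2+o(1).
\]
The expected number of agents selected twice is $O(h^2/n)=O(1)$. Matching the selected agents to their items therefore gives $\EE w^*\ge4h-O(1)$. The lemma follows from $ar(J)\le\EE W/\EE w^*$. \qed
\end{proof}

\section{Extensions and special cases}\label{sec:ext}

\subsection{Ties and $[0,1]$ valuations}

Our guarantees only require each valuation to be weakly decreasing along the ranking that the mechanism uses. They therefore hold when ties are allowed and are broken by a fixed order of the items. The proof of Lemma~\ref{lem:hptruth} is unchanged in that setting. Also, Lemma~\ref{lem:crit} never uses that the worst item has value $0$. So Theorem~\ref{thm:range} holds as stated for valuations in $[0,1]$ with maximum $1$.

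\subsection{Lotteries over deterministic mechanisms}

A deterministic mechanism is \emph{non-bossy} if no agent can change the matching without changing its own item. Bade \cite{Bade} proved the following for strict rankings: if a deterministic ordinal mechanism is Pareto optimal, truthful and non-bossy, then assigning the agents to its roles uniformly at random yields the same lottery as random priority on every profile. This class of mechanisms includes serial dictatorships and top trading cycles.

\begin{corollary}
For unit-range valuations and all sufficiently large $n$, every fixed lottery over deterministic, ordinal, Pareto optimal, truthful and non-bossy mechanisms has a strictly smaller ratio than half priority.
\end{corollary}

\begin{proof}
Relabeling the agents at random does not lower the ratio of the lottery, and by Bade's theorem it turns the lottery into random priority. Now apply Lemmas~\ref{lem:hp} and~\ref{lem:rpupper}. \qed
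\end{proof}

\subsection{Small numbers of agents}

For three agents, Theorem~\ref{thm:range} gives $\rho_3=2/3$, the value that \cite{FFZ} found for random priority. The next values are $\rho_4=7/12$, $\rho_5=8/15$ and $\rho_6=1/2$. Lemma~\ref{lem:rpupper} relies on concentration, and it does not identify the least $n$ at which random priority falls below $\rho_n$. We also leave open whether a truthful ordinal mechanism attains $\rho_n$ for every $n$ from $4$ to $35$.

\end{document}
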